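# Between One Gradient and Replay: Exact Limits of Backward Knowledge Transfer in Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Later tasks can teach a continual learner features that it could not find when it saw an old task. To benefit, the learner must have kept the right information about the old data. Replay-free methods keep gradients and subspaces, and we ask how much better any other summary could do. We answer this asymptotically for networks with standard Gaussian inputs in $\mathbb R^d$, a shared Gaussian first layer of fixed width $k$, and regular parametric heads, when $T$ old tasks have $n\to\infty$ samples each and $nT=o(d)$.

Once the first layer is revealed, the largest Fisher information about the old heads that $S$ bits can retain forms a staircase with three explicit levels. The middle level covers the whole range $Td\ll S\ll nTd$, and in classification one stored gradient per task attains it. Thus no memory whose size is a vanishing fraction of the data improves on that gradient to first order. We deduce lower bounds on the Bayes squared risk, which are exact under an identifiability condition. With $c$ classes, a linear softmax head can be refitted from its gradient at the rate $1/n$. Every identifiable head with more parameters needs memory of the order of the raw data to reach that rate.

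## 1 Introduction

Continual learning (CL) aims at more than preserving old tasks. A learner that finds better features on new tasks should also become better at the old ones. This is called backward knowledge transfer [18]. It is easy if the old data are kept, since the old tasks can then be refitted on the new features.

Lin, Yang, Fan and Zhang [17] asked when and how it is possible in a fixed network without replay. Their method, CUBER, stores input subspaces and one gradient for each old task. Their analysis gives sufficient conditions under which gradient steps on a new task lower an old training loss. It does not address test error, or whether a different memory could transfer more. Curvature sketches, generative models, coresets and distilled datasets are all candidates. This leads to the following question: *Among all memories much smaller than the old data, which one permits the most backward transfer, and how far does it fall short of replay?*

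We study the question in a standard model of feature learning. Inputs are Gaussian, the tasks share a narrow Gaussian first layer, and each task has its own smooth, possibly nonlinear head. The old tasks have too few samples to learn the first layer, and later tasks supply it. There are three main contributions.

1. We determine the optimal Fisher information about the old heads on three ranges of memory size (Theorem 1). From just above one vector per task to just below the size of the dataset, it does not grow to first order. In classification, a gradient attains it.
2. We turn this into a lower bound on the final risk, with a matching method for identifiable heads (Theorem 2). Without replay, the risk can exceed that of joint training by an explicit constant factor or by an unbounded one, depending on the head.
3. For linear heads, we show that the plateau persists when the sample size is proportional to the dimension, in the directions that rotate the head (Theorem 3).

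## 2 Related work

**Backward knowledge transfer.** Orthogonal-projection methods such as [20] protect old tasks by freezing their input subspaces. CUBER [17] relaxes this for positively correlated tasks, and [22] studies selective backward updates for prompts. Generalization bounds for backward transfer appear in [4], and [16] gives conditions for negative forgetting under sequential least squares. These works analyze particular learners. Hess et al. [12] observe empirically that even perfect retention leaves a gap to joint training, which replay reduces. Our model is a nonlinear form of the shared-representation model used to study forward transfer [23].

**Memory in continual learning.** Worst-case obstacles to small memory are studied in [6, 13], and [5] shows that accurate learning can require memorizing examples. Li, Wu and Braverman [14] obtain a memory–risk tradeoff for quadratic regularizers in linear regression. The closest work is that of Xu [25], who also allows arbitrary compression of the past before the future is known. His CL results give the bit complexity, up to constant or logarithmic factors, of low-rank updates that protect old regression losses. We study the improvement of old population risks, allow nonlinear heads, and obtain exact constants.

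**Estimation from compressed data.** Fisher information under communication constraints is studied in [1, 3], and [10] treats correlation estimation. In our problem the decoder's side information is the projection on which the labels depend. The optimal statistic turns out to be the one behind sliced inverse regression [15], and we refit by the generalized method of moments [11]. The new part is the converse. Its proof borrows Nummelin's splitting idea [19] and uses Talagrand's transport inequality [21].

## 3 How much can old tasks be improved without their data?

The shared layer $U\in\mathbb R^{d\times k}$ has independent $N(0,1/d)$ entries. Old task $t\in\{1,\dots,T\}$ has a head $\theta_t\in\Theta\subset\mathbb R^m$ and $n$ samples. Given $U$ and the heads, all $N=nT$ samples are independent, with
$$x\sim N(0,\mathrm{Id}_d),\qquad z=U^\top x,\qquad y\sim p_{\theta_t}(\cdot\mid z).$$
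The label space is either $\mathbb R^c$ or the set of $c$ one-hot vectors. Write $s_\theta=\nabla_\theta\log p_\theta$ for the score. The symbol $\mathbb E_\theta$ refers to one sample with $z\sim N(0,\mathrm{Id}_k)$, and $\mathbb E$ refers to the actual experiment. The family $p_\theta$ is known, and it and $k,m,c$ stay fixed as $d\to\infty$.

**Assumption 1.** The set $\Theta$ is compact and convex with nonempty interior. Uniformly in $\theta$:

- (a) $p_\theta(y\mid z)$ is positive, and it and its first derivatives in $(\theta,z)$ are jointly continuous.
- (b) For each compact set of labels there is $C$ with $p_\theta(y\mid z)\ge e^{-C(1+|z|^2)}$ on that set.
- (c) $\mathbb E_\theta[\,|s_\theta|^4+|y|^4\mid z]\le C(1+|z|)^C$ for some $C$.

This covers heads of any fixed depth with tanh or softplus units and a softmax or Gaussian output.

**Definition 1 (Memory).** An $S$-bit memory $M$ consists of an independent random seed and $S$ bits computed from the seed and all the old data.

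The $S$ bits include the network weights, and computation is unrestricted. Later tasks are independent of the old data and heads given $U$. The most they can do is reveal $U$, so we give the final learner the pair $(M,U)$. Our lower bounds therefore hold for any later tasks of this kind.

Let $\Lambda_t$ be the sum of $s_{\theta_t}(z_i,y_i)$ over task $t$. The score of $(M,U)$ for $\theta_t$ is $\bar\Lambda_t=\mathbb E[\Lambda_t\mid M,U]$, and its Fisher information is $J_t=\mathbb E[\bar\Lambda_t\bar\Lambda_t^\top]$.

**Definition 2 (Levels of information).** Let $Y$ range over a countable algebra generating the Borel sets of labels, and let $\omega\in\mathbb Q^k$. Consider the dictionaries
$$\mathcal D_0=\{1_Y(y)\},\qquad \mathcal D_1=\mathcal D_0\cup\{z_\alpha1_Y(y)\}_{\alpha\le k},\qquad \mathcal D_2=\{\cos(\omega^\top z)1_Y(y),\ \sin(\omega^\top z)1_Y(y)\}.$$
Let $\Pi_j$ be the orthogonal projection, under $\mathbb E_\theta$, onto the closed span of $\mathcal D_j$. Define $I_j(\theta)=\mathbb E_\theta[(\Pi_js_\theta)(\Pi_js_\theta)^\top]$.

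Thus $I_0$ is the information in the label alone and $I_2$ is the usual Fisher information. The middle level keeps the part of the score that is affine in $z$ for each label:
$$I_1=I_0+\mathbb E_\theta\big[\operatorname{Cov}(s_\theta,z\mid y)\operatorname{Cov}(z\mid y)^{-1}\operatorname{Cov}(z,s_\theta\mid y)\big].$$
Writing $a\ll b$ for $a/b\to0$, we distinguish three regimes.

| Regime $j$ | Memory size | What is worth storing |
|---|---|---|
| 0 | $T\log n\ll S\ll Td$ | label counts |
| 1 | $Td\ll S\ll Nd$ | counts and a gradient |
| 2 | $Nd\ll S$ | the data |

**Theorem 1.** *Suppose that Assumption 1 holds, $n\to\infty$, $N=o(d)$, and $S$ is in Regime $j$. The following limits are uniform over the heads.*

*(1) For every sequence of $S$-bit memories,*
$$\frac1T\sum_{t=1}^T\Big[\lambda_{\max}\big(J_t/n-I_j(\theta_t)\big)\Big]_+\to0 .$$
*This uses only the upper restriction on $S$.*

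*(2) There are $S$-bit memories, not depending on the heads, with $\frac1T\sum_t\|J_t/n-I_j(\theta_t)\|\to0$.*

The main case is $j=1$. It applies to every method that stores $o(n)$ vectors of $\mathbb R^d$ per task at fixed precision, and it allows joint coding across tasks. Intuitively, a statistic that is linear in $U^\top x_i$ can be summed over $i$ before $U$ is known. The rest of the score behaves like a quadratic form in $U$ of rank about $n$, and $o(nd)$ bits predict a vanishing part of its variance. The proof is in Appendix A.

We next consider prediction. Let $f_\theta(z)=\mathbb E_\theta[y\mid z]$, and draw the heads independently of each other and of $U$ from a positive $C^1$ density $\pi$ on $\Theta$. For a fresh input $x$, the optimal excess squared risk is
$$\mathcal R(S)=\inf\ \frac1T\sum_{t=1}^T\mathbb E\big|\hat f_t(x;M,U)-f_{\theta_t}(U^\top x)\big|^2,$$
where the infimum is over $S$-bit memories and all predictors. With $K(\theta)=\mathbb E_\theta[\nabla_\theta f_\theta^\top\nabla_\theta f_\theta]$, put
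$$\rho_j=\lim_{\lambda\downarrow0}\int\operatorname{tr}\big[K(\theta)(I_j(\theta)+\lambda\,\mathrm{Id})^{-1}\big]\pi(\theta)\,d\theta\ \in[0,\infty].$$
Call the head *identifiable at level $j$* if $I_j\succ0$ on $\Theta$ and any two distinct parameters give different means to some function in $\mathcal D_j$. At level 2 we simply say *identifiable*.

**Theorem 2.** *Under the assumptions of Theorem 1:*

*(1) $\liminf n\mathcal R(S)\ge\rho_j$. This uses only the upper restriction on $S$.*

*(2) If the head is identifiable at level $j$, then $n\mathcal R(S)\to\rho_j<\infty$.*

Before the later tasks arrive, the old data constrain $U$ only on an $N$-dimensional subspace. The features of a fresh input are then still asymptotically standard Gaussian, and no predictor asymptotically beats the best constant. The whole decrease of the risk to $\rho_j/n$ is therefore backward transfer. The value $\rho_2/n$ is that of joint training. The proof is in Appendix B.

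When $n$ is comparable to $d$, the old task learns part of $U$ by itself. The next result shows that the height of the plateau then changes, so the condition $N=o(d)$ cannot be dropped from Theorem 1.

**Theorem 3.** *Let $T=1$, $k\ge2$ and $y=\theta^\top z+N(0,\sigma^2)$ with $\sigma>0$. Fix $\theta\ne0$ and a unit vector $v\perp\theta$. Suppose that $n/d\to\alpha\in(0,\infty)$ and $d\ll S\ll d^2$. Then*
$$\sup_M\frac{v^\top J_1v}{n}\to\frac1{\sigma^2+e_*},\qquad\text{where } e_*>0 \text{ solves }\ \frac1{e_*}=\frac1{|\theta|^2}+\frac{\alpha}{\sigma^2+e_*}.$$
*The limit is attained by storing the optimally tuned ridge solution.*

Full replay gives $1/\sigma^2$, and $\sigma^2+e_*$ is the limiting test error of ridge regression on the old task alone. So in these directions the price of giving up replay is the old task's initial test error divided by its noise level. The proof is in Appendix C.

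## 4 Continual learning with optimal backward knowledge transfer

Fix a finite vector $\ell$ of functions from $\mathcal D_j$, dropping any that are affine combinations of the others. The learner stores enough to approximate $\bar\ell_t=n^{-1}\sum_i\ell(z_i,y_i)$, summed over task $t$, once $U$ is known.

Vectors are stored by subtractive dithering with mesh $\epsilon$ [9]: add a uniform dither taken from the seed, round, and subtract the dither when decoding. The error $u$ is uniform on $[-\epsilon/2,\epsilon/2]^d$ and independent of the vector. A vector of norm at most $2\sqrt d$ becomes an integer vector of $\ell_1$ norm at most $(2/\epsilon+1)d$, which takes $O_\epsilon(d)$ bits. If a vector is longer, or if $\|U\|>2$, the decoder returns zero.

*Regime 0 (labels).* Store the counts of the label sets occurring in $\ell$. This takes $O(\log n)$ bits per task.

*Regime 1 (gradient).* Let $\mathbf 1(y)$ be the vector of indicators of these label sets. In classification, take the one-hot label. Store the counts and
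$$n^{-1/2}\sum_ix_i\mathbf 1(y_i)^\top=-n^{-1/2}\,\nabla_\Phi\,\tfrac12\sum_i|\mathbf 1(y_i)-\Phi^\top x_i|^2\Big|_{\Phi=0}.$$
This is the scaled gradient of a linear probe at the origin. Multiplying it by $n^{-1/2}U^\top$ gives the remaining entries of $\bar\ell_t$. The cost is $O(d)$ bits per task.

*Regime 2 (replay).* Store each input, decoded as $\hat x_i$, and its label indicators. Estimate $e^{\mathrm i\omega^\top z_i}$ by $e^{\mathrm i\omega^\top U^\top\hat x_i}/\chi$, where $\chi=\mathbb E[e^{\mathrm i\omega^\top U^\top u}\mid U]$. The cost is $O(nd)$ bits per task.

*Refitting.* Define
$$\mu(\theta)=\mathbb E_\theta\ell,\quad \dot\mu=\mathbb E_\theta[\ell s_\theta^\top],\quad \Sigma=\operatorname{Cov}_\theta(\ell),\quad I_\ell=\dot\mu^\top\Sigma^{-1}\dot\mu,\quad L=I_\ell^{-1}\dot\mu^\top\Sigma^{-1}.$$
For a head identifiable at level $j$, the matrix $I_\ell$ is invertible once $\ell$ is large enough.

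**Algorithm 1 (Store and refit).**

1. For each old task, store the statistic above and discard the data.
2. After later tasks reveal $U$, decode the approximation $\hat\mu_t$ of $\bar\ell_t$.
3. Compute $\tilde\theta_t\in\arg\min_{\theta\in\Theta}|\hat\mu_t-\mu(\theta)|$.
4. Let $\hat\theta_t$ be the projection onto $\Theta$ of $\tilde\theta_t+L(\tilde\theta_t)(\hat\mu_t-\mu(\tilde\theta_t))$.
5. Predict with $f_{\hat\theta_t}(U^\top x)$.

## 5 Examples

**Linear softmax heads.** Take logits that are affine in $z$, with the last one fixed at zero, so that $m=(c-1)(k+1)$. Let $\ell$ list $1\{y=a\}(1,z)$ for the first $c-1$ classes $a$. Then $\mu$ is the gradient of the expected log-partition function, whose Hessian is $I_2\succ0$. The head is therefore identifiable at level 1, and a stored gradient achieves the rate $1/n$.

**Richer classification heads.** The span of $\mathcal D_1$ has dimension $c(k+1)$. It contains $1,z_1,\dots,z_k$, which are orthogonal to the score because $\mathbb E_\theta[s_\theta\mid z]=0$. Hence
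$$\operatorname{rank}I_1\le(c-1)(k+1).$$
For one-hot labels, $K$ and $I_2$ have the same kernel. So every identifiable head with $m>(c-1)(k+1)$ has $\rho_1=\infty$ and $\rho_2<\infty$. The ratio of the risk to that of joint training then diverges for every $S=o(Nd)$. A binary task with logit $\theta_1+\theta_2z+\theta_3z^2$ is already an example. Since $N/d$ may vanish arbitrarily slowly, the necessary memory can be nearly $d^2$ bits, although the shared layer has only $kd$ weights.

**When nothing is lost.** By definition, $I_1=I_2$ exactly when the score is affine in $z$ for each label. For binary labels, suppose that $v^\top s_\theta$ is affine and not identically zero. The identity $\sum_yp_\theta(y\mid z)\,v^\top s_\theta(z,y)=0$ gives its two affine functions the same zero set. They are then proportional, and $p_\theta(y\mid z)$ is constant in $z$. Thus a nonconstant binary classifier loses information in every informative direction.

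**Linear regression.** Let $y=\theta^\top z+N(0,\sigma^2)$ and $\nu=\sigma^2+|\theta|^2$. For a unit vector $v\perp\theta$, the projected score is $y\,v^\top z/\nu$, of variance $1/\nu$. Along $\theta$, the projection removes $-|\theta|(w^2-\sigma^2/\nu)/\sigma^2$, where $w\sim N(0,\sigma^2/\nu)$ is the residual of $\theta^\top z/|\theta|$ given $y$. This leaves variance $1/\sigma^2-2|\theta|^2/\nu^2$. The head is identifiable at level 1 since $\mathbb E_\theta[zy]=\theta$, and
$$\rho_1=\int\Big[(k-1)(\sigma^2+|\theta|^2)+\sigma^2\frac{(\sigma^2+|\theta|^2)^2}{\sigma^4+|\theta|^4}\Big]\pi(\theta)\,d\theta,\qquad\rho_2=k\sigma^2 .$$
In $k-1$ of the $k$ directions, the optimal replay-free learner loses a factor of one plus the signal-to-noise ratio.

## 6 Conclusion

For data-poor old tasks in a Gaussian multi-index model, we determined the first-order value of memory for backward transfer on three ranges of memory size. A stored gradient captures the part of the score that is affine in the future features. Retaining a fixed fraction of the rest takes memory of the order of the raw data.

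**Impact and limitations.** The results support the idea of storing gradients and show what no refinement of it can achieve in this model. Our gradient is taken at the origin of a linear probe, so we do not claim that CUBER itself is optimal. We assume isotropic Gaussian inputs, fixed width and head dimension, and later tasks that help only through the shared layer. The upper bounds assume that this layer is eventually known. We do not determine the transitions at $S\asymp Td$ and $S\asymp Nd$, or the case $N\asymp d$ beyond Theorem 3.

# Appendix

## A Proof of Theorem 1

### A.1 Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. A random quantity is $O_*(b)$ if each fixed $L^q$ norm of it is $O(b)$. Constants never depend on $n,T,d,S$, the heads or the memory. Let $\varphi_a$ denote the $N(0,a\,\mathrm{Id})$ density, and let $\mathsf I$ denote mutual information in nats.

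Put $W=\sqrt d\,U$ and $a_i=x_i/\sqrt d$, so that $z_i=W^\top a_i$. Let $A$ have rows $a_i^\top$, and put $\eta=\sqrt{N/d}$. The matrix $\Omega=U^\top U$ satisfies $\|\Omega-\mathrm{Id}\|=O_*(d^{-1/2})$. We use four standard facts.

- **(F1)** With probability at least $1-2e^{-du^2/2}$, the singular values of $A$ lie within $\eta+u$ of 1 [7]. In particular, $\|AA^\top-\mathrm{Id}\|=O_*(\eta)$ when $N\le d$.
- **(F2)** A standard Gaussian restricted to a convex set satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. Multiplying its density by a function with values in $[a,b]$ costs a factor $b/a$. The inequality passes to products with the same constant [2].
- **(F3)** A law $Q$ and a standard Gaussian $\gamma$ have a coupling with mean squared distance at most $2\,\mathrm{KL}(Q\|\gamma)$ [21].
- **(F4)** Let $G$ be standard Gaussian, and let $g$ be smooth with bounded derivatives and $|g|\le1$. Then $|\mathbb E\nabla g(G)|\le1$, also for vector-valued $g$, and $|\mathbb E\nabla^2g(G)|\le\sqrt2$. For an affine vector field $\Psi$, we have $|\mathbb E\langle\Psi,\nabla g\rangle|^2\le\mathbb E|\Psi|^2+|\nabla\Psi|^2$. These follow from Gaussian integration by parts and the Bessel and Cauchy–Schwarz inequalities.

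By Assumption 1, Scheffé's lemma and uniform integrability, the matrices $I_2,K,\dot\mu,\Sigma,I_\ell$ are continuous in $\theta$. For the same reasons, $\mu$ and $f_\theta$ may be differentiated under the integral. As $\ell$ exhausts $\mathcal D_j$, we have $I_\ell\uparrow I_j$.

**Lemma 1.** *Let $f$ be a function of $z$ and of variables drawn from a kernel given $z$, such as the label. Suppose that $\mathbb E_\theta f=0$ and $\mathbb E_\theta[f^4\mid z]\le C(1+|z|)^C$. Summing over a task with head $\theta$,*
$$\mathbb E\Big(\sum f_i\Big)^2=n\big(\mathbb E_\theta f^2+o(1)\big),\qquad\Big\|\sum f_i\Big\|_4=O(\sqrt n).$$

*Proof.* Given $U$, the terms are i.i.d. with $z\sim N(0,\Omega)$. The means of a polynomially bounded function under $N(0,\Omega)$ and $N(0,\mathrm{Id})$ differ by at most $C\|\Omega-\mathrm{Id}\|(1+\|\Omega\|)^C$. This follows by differentiating the density when $\|\Omega-\mathrm{Id}\|\le1/2$, and is immediate otherwise. So $\mathbb E[f\mid U]$ and $\mathbb E[f^2\mid U]-\mathbb E_\theta f^2$ are $O_*(d^{-1/2})$. The conditional mean of the sum is $O_*(n/\sqrt d)$, and $n/\sqrt d=o(\sqrt n)$. The moment formulas for centered i.i.d. sums finish the proof. ∎

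### A.2 Splitting the samples

Fix $j\in\{0,1\}$, a unit vector $v\in\mathbb R^m$ and $\varepsilon>0$, and write $s=v^\top s_\theta$. A *test field* is a smooth compactly supported function $H(z,y)$ of the following type.

- For $j=0$ it takes values in $\mathbb R^k$, and $\partial H=\sum_\alpha\partial_{z_\alpha}H_\alpha$.
- For $j=1$ it takes values in the symmetric $k\times k$ matrices, and $\partial H=\sum_{\alpha,\beta}\partial_{z_\alpha}\partial_{z_\beta}H_{\alpha\beta}$.

A function that is square integrable under $\mathbb E_\theta$ is locally integrable. It is orthogonal to every $\partial H/(p_\theta\varphi_1)$ exactly when its distributional $z$-derivatives of order $j+1$ vanish. This means that it is a polynomial of degree at most $j$ in $z$ for almost every $y$. Truncating and approximating the coefficients shows that such functions form the closed span of $\mathcal D_j$. Hence
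$$v^\top(I_2-I_j)(\theta)\,v=\sup_H\Big\{2\int s\,\partial H-\int\frac{(\partial H)^2}{p_\theta\varphi_1}\Big\}.\tag{1}$$
Both this quantity and $v^\top I_jv$ are suprema of continuous functions of $\theta$, and their sum is continuous. So both are continuous. By compactness, we can choose fields $H_\theta$ from a finite family that attain (1) within $\varepsilon/2$. Let their supports lie in $\{|z|<r_0\}\times Y_0$, with $Y_0$ compact.

For a small $\lambda>0$, put
$$q_\theta(\zeta,y)=(1-\lambda)\,p_\theta(y\mid\zeta)\,1\{|\zeta|\le r_0,\ y\in Y_0\}.$$
For all sufficiently small $\tau>0$,
$$\int q_\theta(\zeta,y)\varphi_{\tau^2}(\zeta-z)\,d\zeta\le p_\theta(y\mid z)\quad\text{for all }\theta,z,y.\tag{2}$$
For $|z|\le r_0+1$, this follows from positivity and uniform continuity on compact sets. For larger $|z|$, the left side is at most $Ce^{-(|z|-r_0)^2/(4\tau^2)}$, and Assumption 1(b) applies.

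By (2), we may generate a label given $z$ in one of two ways, without changing its law. With sub-density $q_\theta(\zeta,y)\varphi_{\tau^2}(\zeta-z)$, draw a pair $(\zeta,y)$ and flag the sample as *smooth*. With the remaining sub-density, draw $y$ alone and flag the sample as *exposed*. Given the data, $M$ is independent of $W$ and of these extra variables. On smooth samples define
$$\xi=\frac{\zeta-z}\tau,\qquad r=\frac{\partial H_\theta(\zeta,y)}{q_\theta(\zeta,y)\varphi_{1+\tau^2}(\zeta)},\qquad h=\frac{H_\theta(\zeta,y)}{q_\theta(\zeta,y)\varphi_{1+\tau^2}(\zeta)},$$
and set all three to zero on exposed samples. The functions $r$, $h$ and $\nabla_\zeta h$ are uniformly bounded.

Under $\mathbb E_\theta$, the denominator above is the sub-density of $(\zeta,y)$. Hence $\mathbb E_\theta r=0$ and $\mathbb E_\theta[s(\zeta,y)r]=\int s\,\partial H_\theta$. As $\lambda,\tau\to0$, we have, uniformly in $\theta$,
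$$\mathbb E_\theta r^2\to\int\frac{(\partial H_\theta)^2}{p_\theta\varphi_1},\qquad\mathbb E_\theta\big[(s(z,y)-s(\zeta,y))r\big]\to0.$$
The second limit holds because $\zeta-z\to0$ in probability, while $s$ is uniformly continuous on compact sets and bounded in $L^2$. By (1), we can fix $\lambda$ and $\tau$ so that (2) holds and
$$\mathbb E_\theta(s-r)^2\le v^\top I_j(\theta)v+\varepsilon\quad\text{for all }\theta.\tag{3}$$
Constants may now depend on these choices.

### A.3 A small memory cannot predict the residual

Let $\mathcal S_t$ be the set of smooth samples of task $t$, and let $R_t=\sum_{i\in\mathcal S_t}r_i$.

**Proposition 1.** *For every $S$-bit memory,*
$$\frac1T\sum_t\big\|\mathbb E[R_t\mid M,U]\big\|_1\le C\sqrt n\,\Big(\eta+\sqrt{\frac S{n^jTd}}\Big).$$

*Proof.* Let $\mathcal G$ be generated by $W$, all labels and flags, and the exposed inputs. Let $P$ project onto the orthogonal complement of the exposed inputs. For the smooth samples of all tasks, put $b_i=Pa_i$, and let the matrices $B$ and $\xi$ have rows $b_i^\top$ and $\xi_i^\top$. Set
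$$V=(\mathrm{Id}-P)W,\qquad\Delta=BB^\top-\mathrm{Id},\qquad\kappa=(1+\tau^2)^{-1}.$$
We have
$$|V|=O_*(\sqrt N),\qquad|\xi|=O_*(\sqrt N),\qquad\|\Delta\|=O_*(\eta).\tag{4}$$
Indeed, $|V|$ is at most the norm of the projection of $W$ onto the span of all inputs, and the inputs are independent of $W$. Given $W$, a smooth pair $(x_i,\xi_i)$ has sub-density at most the standard Gaussian density, because $\int q_\theta(\zeta,y)\,dy\le1$. Finally, $BB^\top$ is a Schur complement in $AA^\top$, so its eigenvalues lie between the extreme eigenvalues of $AA^\top$.

**Step 1: integration by parts.** Let $g$ be a function of $M$ and the variables generating $\mathcal G$, with $|g|\le1$. Suppose for now that it is smooth in $W$ with bounded derivatives. Given the data, the flags and $M$, the density of $W$ and the $\zeta_l$ is proportional to
$$\varphi_1(W)\prod_{l\text{ smooth}}\varphi_{\tau^2}(\zeta_l-W^\top a_l)\,q(\zeta_l,y_l)\times(\text{a function of }V),\tag{5}$$
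where each $q$ carries the head of its own task.

For a smooth $i$ and $\alpha\le k$, define the directional derivative
$$D_{i\alpha}=\partial/\partial\zeta_{i\alpha}+\kappa\,b_i^\top\nabla_{W_\alpha},$$
where $W_\alpha$ is a column of $W$. It leaves $V$ and all $\zeta_l$ with $l\ne i$ unchanged. Multiplying (5) by $r_i$ cancels $q(\zeta_i,y_i)$. Up to factors that are constant along $D_i$, the product is $\partial H(\zeta_i,y_i)F_i$, where
$$F_i=\varphi_1(W)\prod_l\varphi_{\tau^2}(\zeta_l-W^\top a_l)\big/\varphi_{1+\tau^2}(\zeta_i).$$
Since $a_l^\top b_i=\delta_{il}+\Delta_{il}$ and $1-\kappa=\kappa\tau^2$, we have $D_{i\beta}\xi_{l\alpha}=\kappa\,\delta_{\alpha\beta}(\tau\delta_{il}-\Delta_{il}/\tau)$. Therefore
$$e_i:=D_i\log F_i=-\kappa W^\top b_i-\kappa\tau\xi_i+\frac\kappa\tau(\Delta\xi)_i+\kappa\zeta_i=\kappa\Big(V^\top a_i+\frac1\tau(\Delta\xi)_i\Big),$$
$$D_ie_i=\gamma_i\,\mathrm{Id}_k,\qquad\gamma_i=\kappa^2\big(\Delta_{ii}-\tau^{-2}(\Delta^2)_{ii}\big).$$
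Integrate by parts $j+1$ times. There are no boundary terms, since $H$ has compact support. With sums over $i\in\mathcal S_t$, we obtain for $j=0$
$$\mathbb E[g(R_t-\Xi_t)]=-\mathbb E\sum h_i^\top D_ig,\qquad\Xi_t=-\sum h_i^\top e_i,\tag{6}$$
and for $j=1$
$$\mathbb E[g(R_t-\Xi_t)]=\mathbb E\sum\big(\langle h_i,D_i^2g\rangle+2e_i^\top h_iD_ig\big),\qquad\Xi_t=\sum\big(e_i^\top h_ie_i+\gamma_i\operatorname{tr}h_i\big).\tag{7}$$
Both identities remain true with the indicator of $\mathcal E=\{\|A\|\le2\}$ inserted on each side.

**Step 2: the term $\Xi_t$ concentrates.** By (4), $\gamma_i=O_*(\eta)$. We also have $|e_i|=O_*(\eta)$. To see this, write
$$e_i/\kappa=\tau^{-1}\Delta_{ii}\xi_i+\Big(V+\tau^{-1}\sum_{l\ne i}b_l\xi_l^\top\Big)^{\!\top}a_i .$$
When $i$ is smooth, the matrix in parentheses equals the one computed from $W$ and the other samples alone, whose norm is $O_*(\sqrt N)$. Given these variables, $x_i$ has sub-density at most $\varphi_1$. This proves the bound.

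Given $\mathcal G$, the smooth pairs $(x_i,\xi_i)$ are independent, with densities proportional to $\varphi_1(x)\varphi_1(\xi)\,q(U^\top x+\tau\xi,y_i)$. By (F2), their joint law has a bounded Poincaré constant. Let a dot denote the derivative along a unit perturbation of all these pairs, with $P$ and $V$ fixed. Stack the $h_i$, $e_i$ and $\gamma_i$ into arrays. For the supremum over such perturbations,
$$|\dot h|\le C(1+\|U\|),\qquad|\dot\Delta|\le2\|A\|/\sqrt d,\qquad|\dot\gamma|\le C(1+\|\Delta\|)|\dot\Delta|=O_*(\eta),$$
$$|\dot e|\le C\big(|V|/\sqrt d+\|\Delta\|+|\dot\Delta||\xi|\big)=O_*(\eta).$$
In both (6) and (7), Cauchy–Schwarz gives
$$|\dot\Xi_t|\le C|\dot h|\Big(\sum_{i\in\mathcal S_t}\big(|e_i|^2+|e_i|^4+\gamma_i^2\big)\Big)^{1/2}+C\Big(n+\sum_{i\in\mathcal S_t}|e_i|^2\Big)^{1/2}\big(|\dot e|+|\dot\gamma|\big)=O_*(\eta\sqrt n).$$
Hence
$$\mathbb E\operatorname{Var}(\Xi_t\mid\mathcal G)\le C\eta^2n.\tag{8}$$

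**Step 3: extracting Gaussian noise from $W$.** Let $\mathcal H$ be generated by the data, the flags, the $\zeta_l$, $V$ and $M$. By (5), given $\mathcal H$ the columns of $PW$ are independent Gaussians on the range of $P$, with precision $Q=P+\tau^{-2}B^\top B$. Put $\delta=\frac12(1+4/\tau^2)^{-1}$. On $\mathcal E$ we have $Q^{-1}\succeq2\delta P$. After enlarging the probability space, we can therefore write, on $\mathcal E$,
$$W=W'+\sqrt\delta\,G,$$
where, given $(\mathcal H,W')$, the columns of $G$ are independent $N(0,P)$ vectors.

By Gaussian conditioning, $G$ given $(\mathcal H,W)$ is Gaussian, with mean and column covariance
$$\sqrt\delta\,(PW-\tau^{-1}B^\top\xi)\qquad\text{and}\qquad P-\delta Q.$$
Compare this with the $\mathcal G$-measurable reference law that has mean $\sqrt\delta\,PW$ and column covariance $(1-\delta)P$. The two covariances agree off a subspace of dimension at most $N$, and their ratio has eigenvalues in $[1/2,1]$. Thus
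$$\mathrm{KL}\big(\mathrm{law}(G\mid\mathcal H,W)\,\big\|\,\text{reference}\big)\le C(N+|\xi|^2).\tag{9}$$
Outside $\mathcal E$, draw $G$ from the reference law, so that (9) always holds.

We can now bound the cross term in (7). It equals $2\kappa\langle\Psi,\nabla_Wg\rangle$, where $\Psi=\sum_{i\in\mathcal S_t}b_i(h_ie_i)^\top$. On $\mathcal E$, we have $|\Psi|^2\le C\sum_{i\in\mathcal S_t}|e_i|^2$. Given $(\mathcal H,W')$, the array $e$ is affine in $G$, with linear part $-\kappa\sqrt\delta\,\tau^{-2}\Delta BG$. So $\Psi$ is affine in $G$, and its derivative has rank at most $nk$ and operator norm at most $C\|\Delta\|$. By (F4),
$$\big|\mathbb E[1_{\mathcal E}\langle\Psi,\nabla_Wg\rangle]\big|\le C\eta\sqrt n.\tag{10}$$

In the remaining terms of (6) and (7), the coefficients $h_i$ and $b_i$ are $\mathcal H$-measurable. We may therefore average the derivatives of $g$ over $G$ with $W'$ fixed. Let $\Gamma_\alpha$ be the average of $P\nabla_{W_\alpha}g$, and let $\Gamma_{\alpha\beta}$ be the average of $P(\nabla_{W_\alpha}\nabla_{W_\beta}g)P$. Set both to zero outside $\mathcal E$. They have bounded Frobenius norms by (F4), and they are determined by $\mathcal G$ and
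$$Z=(M,1_{\mathcal E},G).$$
Up to constant factors, the remaining terms are sums over $\alpha,\beta$ of the expectations of
$$\Upsilon(A_t)=\sum_{i\in\mathcal S_t}h_{i,\alpha}\,a_i^\top\Gamma_\alpha\quad(j=0),\qquad\Upsilon(A_t)=\sum_{i\in\mathcal S_t}h_{i,\alpha\beta}\,a_i^\top\Gamma_{\alpha\beta}\,a_i\quad(j=1),$$
where $A_t$ consists of the rows of $A$ in $\mathcal S_t$.

**Step 4: using the memory constraint.** Let $\mathcal G'$ be $\mathcal G$ together with all $z_i$ and $\xi_i$. It determines the $h_i$. Let $P_U$ project onto the column span of $U$. Given $\mathcal G'$, the smooth inputs are independent Gaussians with means $P_Ux_i$ and covariance $\mathrm{Id}-P_U$.

Put $\iota_t=\mathsf I(Z;A_t\mid\mathcal G')$. By this independence and the chain rule,
$$\sum_t\iota_t\le\mathsf I(Z;A_1,\dots,A_T\mid\mathcal G')\le S+1+CN.\tag{11}$$
Here $M$ contributes at most $S$ and the indicator at most 1. The contribution of $G$ is at most the mean of (9), since the reference law is $\mathcal G'$-measurable.

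Apply (F3) conditionally on $(\mathcal G',Z)$. It yields $A_t'$ whose law given $(\mathcal G',Z)$ is the law of $A_t$ given $\mathcal G'$ alone, and which satisfies $\mathbb E|A_t-A_t'|^2\le2\iota_t/d$. With $h$ and $\Gamma$ held fixed,
$$|\Upsilon(A_t)-\Upsilon(A_t')|\le\begin{cases}C\sqrt n\,|A_t-A_t'|,&j=0,\\ C(\|A_t\|+\|A_t'\|)\,|A_t-A_t'|,&j=1.\end{cases}$$
Given $(\mathcal G',Z)$, the mean of $a_i'^\top\Gamma_\alpha$ is $(P_Ua_i)^\top\Gamma_\alpha$. The mean of $a_i'^\top\Gamma_{\alpha\beta}a_i'$ is
$$(P_Ua_i)^\top\Gamma_{\alpha\beta}P_Ua_i+d^{-1}\operatorname{tr}\big(\Gamma_{\alpha\beta}(\mathrm{Id}-P_U)\big).$$
Both are $O(d^{-1/2})$ in $L^1$, because $\mathbb E|P_Ua_i|^2=k/d$ and the trace is $O(\sqrt d)$. Since $n/\sqrt d\le\eta\sqrt n$, we get
$$|\mathbb E\Upsilon(A_t)|\le C\big(\sqrt{n^{1-j}\iota_t/d}+\eta\sqrt n\big).\tag{12}$$

**Step 5: conclusion.** We have $\|R_t-\Xi_t\|_2=O(n)$, and $\mathcal E^c$ has probability $e^{-\Omega(d)}$, so its contribution is $O(\eta\sqrt n)$. By (6), (7), (10) and (12), the right side of (12) also bounds $|\mathbb E[g(R_t-\Xi_t)]|$, after enlarging $C$. This bound does not involve the derivatives of $g$. Since $W$ has a density given the other arguments of $g$, mollification extends it to every measurable $g$ with $|g|\le1$. It therefore bounds $\|\mathbb E[R_t-\Xi_t\mid M,\mathcal G]\|_1$, and hence also $\|\mathbb E[R_t-\Xi_t\mid\mathcal G]\|_1$. Together with (8), this gives
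$$\big\|\mathbb E[R_t\mid M,\mathcal G]-\mathbb E[R_t\mid\mathcal G]\big\|_1\le C\big(\sqrt{n^{1-j}\iota_t/d}+\eta\sqrt n\big).$$

Given $\mathcal G$, the density of $\zeta_i$ is proportional to $q(\cdot,y_i)$ times the $N(0,\Omega+\tau^2\mathrm{Id})$ density. Since $\int\partial H(\zeta,y_i)\,d\zeta=0$, the mean of $r_i$ vanishes at $\Omega=\mathrm{Id}$. This mean is bounded, and it is Lipschitz in $\Omega$ near $\mathrm{Id}$. So $\|\mathbb E[R_t\mid\mathcal G]\|_1\le Cn/\sqrt d$.

Finally, condition down to $(M,U)$, average over $t$, and use (11) with the concavity of the square root. ∎

### A.4 Proof of part (1)

For $j=2$, we have $J_t\preceq\mathbb E[\Lambda_t\Lambda_t^\top]$, and Lemma 1 gives the claim.

For $j\le1$, put $u_t=n^{-1/2}\|\mathbb E[R_t\mid M,U]\|_2$. Lemma 1 gives $\|R_t\|_4=O(\sqrt n)$, and Hölder's inequality gives $\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}$. So the $u_t$ are bounded, and by Proposition 1 their average tends to zero. By the triangle inequality, Lemma 1 and (3),
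$$\sqrt{v^\top J_tv/n}\le n^{-1/2}\|v^\top\Lambda_t-R_t\|_2+u_t\le\sqrt{v^\top I_j(\theta_t)v+\varepsilon+o(1)}+u_t .$$
Since $\varepsilon$ was arbitrary, the average of $[v^\top(J_t/n-I_j(\theta_t))v]_+$ tends to zero. The matrices are uniformly bounded, so a finite net of directions $v$ completes the proof. ∎

### A.5 Proof of part (2)

For fixed $\ell$ and small $\epsilon$, the memory of Section 4 satisfies
$$\sqrt n\,\|\hat\mu_t-\bar\ell_t\|_4\le C_\ell\,\epsilon+o(1).\tag{13}$$
Indeed, the decoder defaults to zero only if $\|A\|>2$ or $\|U\|>2$, which has exponentially small probability. Otherwise the error is zero in Regime 0, and it consists of terms $n^{-1/2}U^\top u$ in Regime 1. In Regime 2 we have $1\ge\chi\ge1-\epsilon^2|U\omega|^2/24$. Given the data and $U$, the error is then an average of $n$ independent centered terms of $L^4$ norm $O(\epsilon)$.

The variable $g=n\,v^\top\dot\mu^\top\Sigma^{-1}(\hat\mu_t-\mu(\theta_t))$ is a function of $(M,U)$. By Lemma 1 and (13),
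$$v^\top J_tv\ge\mathbb E(v^\top\Lambda_t)^2-\mathbb E(v^\top\Lambda_t-g)^2\ge n\big(v^\top I_\ell(\theta_t)v-C_\ell\,\epsilon-o(1)\big).$$
Since $I_j$ is continuous, Dini's theorem shows that $I_\ell\uparrow I_j$ uniformly. Let $\ell$ grow and $\epsilon$ shrink with $C_\ell\,\epsilon\to0$, slowly enough that the $o(1)$ term still vanishes and the memory fits in Regime $j$. Combining this with part (1) proves the claim. ∎

## B Proof of Theorem 2

(1) We use the van Trees argument [8]. Let $\Phi(\theta,z)$ be a smooth $c\times m$ matrix field with compact support in $\operatorname{int}\Theta\times\mathbb R^k$. Evaluate it at $(\theta_t,U^\top x)$, and let $e=\hat f_t-f_{\theta_t}(U^\top x)$. Integration by parts in $\theta_t$ gives
$$\mathbb E\big[e^\top\big(\Phi\Lambda_t+\pi^{-1}\operatorname{div}_\theta(\pi\Phi)\big)\big]=\mathbb E\langle\Phi,\nabla_\theta f\rangle .$$
Conditioning on $M,U,x$ and the heads replaces $\Lambda_t$ by $\bar\Lambda_t$. The divergence term is bounded. From $2a^\top b\le n|a|^2+|b|^2/n$ we obtain
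$$n\,\mathbb E|e|^2\ge2\,\mathbb E\langle\Phi,\nabla_\theta f\rangle-n^{-1}\mathbb E|\Phi\bar\Lambda_t|^2-o(1).$$
Given $U$ and the heads, $U^\top x\sim N(0,\Omega)$ is independent of $\bar\Lambda_t$. Replacing $\Omega$ by $\mathrm{Id}$ in its law changes the right side by $o(1)$, as in Lemma 1, because $\|\bar\Lambda_t\|_4=O(\sqrt n)$. Averaging over $t$ and applying Theorem 1(1) yields
$$\liminf n\mathcal R(S)\ge\int\mathbb E_\theta\big[2\langle\Phi,\nabla_\theta f\rangle-\operatorname{tr}(\Phi I_j\Phi^\top)\big]\pi(\theta)\,d\theta .$$
Since $I_j$ is bounded, this extends by density to all square-integrable $\Phi$. For $\Phi=\nabla_\theta f\,(I_j+\lambda\,\mathrm{Id})^{-1}$, the expectation is at least $\operatorname{tr}[K(I_j+\lambda\,\mathrm{Id})^{-1}]$. Let $\lambda\downarrow0$.

(2) Since $I_\ell\uparrow I_j\succ0$ uniformly, $\dot\mu$ has full column rank on $\Theta$ for large $\ell$. Then $\mu$ separates all distinct parameters within some fixed distance of each other. By compactness, finitely many further dictionary functions separate all other pairs. So for large $\ell$,
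$$|\theta-\theta'|\le C|\mu(\theta)-\mu(\theta')|\quad\text{on }\Theta.$$

Let $w=\hat\mu_t-\mu(\theta_t)$. Both $|\tilde\theta_t-\theta_t|$ and $|\hat\theta_t-\theta_t|$ are at most $C|w|$. Since $\mu$ is $C^1$, $L$ is continuous and $L\dot\mu=\mathrm{Id}$, every interior $\theta_t$ satisfies
$$\hat\theta_t-\theta_t=L(\theta_t)w+o(|w|)\quad\text{as }w\to0 .$$
Given $\theta_t$, Lemma 1 and (13) yield $\|w\|_4=O(n^{-1/2})$ and $n\,\mathbb E[ww^\top]=\Sigma+O(\epsilon)+o(1)$. Also $L\Sigma L^\top=I_\ell^{-1}$, and $\nabla_\theta f$ is continuous in $\theta$ and polynomially bounded in $z$. By uniform integrability, $n$ times the risk at $\theta_t$ is $\operatorname{tr}(KI_\ell^{-1})+O(\epsilon)+o(1)$, and it is bounded uniformly in $\theta_t$. Integrate against $\pi$, let $\epsilon\to0$, and then let $\ell$ grow. This gives $\limsup n\mathcal R(S)\le\rho_j$. ∎

## C Proof of Theorem 3

Here constants may depend on $\theta,\sigma,\alpha$. Put $w=W\theta\sim N(0,|\theta|^2\mathrm{Id})$, and let $y$ be the vector of labels. The posterior of $w$ is $N(\hat w,Q^{-1})$, where
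$$Q=|\theta|^{-2}\mathrm{Id}+\sigma^{-2}A^\top A,\qquad\hat w=\sigma^{-2}Q^{-1}A^\top y.$$
The vector $\hat w$ is the ridge solution. By the Marchenko–Pastur law, $d^{-1}\mathbb E\operatorname{tr}Q^{-1}\to e_*$ [24].

The score in direction $v$ is $(Wv)^\top A^\top(y-Aw)/\sigma^2$. The restriction of $W$ to $\theta^\perp$ is independent of $w$ and the data. Hence
$$v^\top J_1v=\mathbb E\big|\mathbb E[\sigma^{-2}A^\top(y-Aw)\mid M,w]\big|^2 .$$
Write $\sigma^{-2}A^\top(y-Aw)=b-r$, where
$$b=\frac w{|\theta|^2}-\frac{w-\hat w}{e_*},\qquad r=\Big(Q-\frac{\mathrm{Id}}{e_*}\Big)(w-\hat w).$$
Since $\mathbb E[w^\top(w-\hat w)]=\mathbb E|w-\hat w|^2=\mathbb E\operatorname{tr}Q^{-1}$,
$$d^{-1}\mathbb E|b|^2\to\frac1{e_*}-\frac1{|\theta|^2}=\frac\alpha{\sigma^2+e_*}.$$
With overwhelming probability $|\hat w|\le C\sqrt d$. Storing $\hat w$ with a slowly vanishing mesh therefore fits in $S\gg d$ bits, and together with $w$ it determines $b$ up to $o(\sqrt d)$ in $L^2$. It remains to show that $\mathbb E[r\mid M,w]$ is $o(\sqrt d)$ in $L^2$ for every memory with $S=o(d^2)$. Since $|r|=O_*(\sqrt d)$, it suffices to show this in $L^1$.

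Let $g(M,w)$ be a vector field with $|g|\le1$, smooth in $w$ with bounded derivatives. Put $\mathcal E=\{\|A\|\le2+\sqrt\alpha\}$ and $F(A)=\mathrm{Id}-Q^{-1}/e_*$. Gaussian integration by parts in the posterior gives
$$\mathbb E[1_{\mathcal E}\,g^\top r]=\mathbb E[1_{\mathcal E}\langle\nabla g,F(A)\rangle].$$
On $\mathcal E$, we have $Q^{-1}\succeq2\delta\,\mathrm{Id}$ for a constant $\delta>0$. As in Step 3, write $w=w'+\sqrt\delta\,G$ there. Given $A$, the law of $w'$ is $N(0,(|\theta|^2-\delta)\mathrm{Id})$. Outside $\mathcal E$, draw $w'$ independently from this same law. Then $w'$ is independent of $A$, and $Z=(M,w',1_{\mathcal E})$ satisfies $\mathsf I(Z;A)\le S+1$.

Averaging over $G$ replaces $1_{\mathcal E}\nabla g$ by a matrix $\Gamma(Z)$ with $|\Gamma|\le\delta^{-1/2}$, by (F4). The map $F$ is Lipschitz in Frobenius norm, because $\|Q^{-1}\|$ and $\|AQ^{-1}\|$ are bounded. By rotation invariance, $\mathbb EF(A)=o(1)\,\mathrm{Id}$. Applying (F3) as in Step 4 gives
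$$|\mathbb E\langle\Gamma,F(A)\rangle|\le C\sqrt{(S+1)/d}+o(1)\,\mathbb E|\operatorname{tr}\Gamma|=o(\sqrt d).$$
The event $\mathcal E^c$ has exponentially small probability, and mollification removes the smoothness assumption on $g$. Taking the supremum over $g$ completes the proof. ∎
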